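# A Short Convergence Proof for the Inverse Newton Iteration for the Matrix $p$th Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Higham showed that Newton's method for $X^{-p}=A$, started at $c^{-1}I$ with $c>0$, converges quadratically to the inverse principal $p$th root of $A$ when the spectrum of $A$ lies in a certain wedge-shaped set. We give a short, self-contained proof for every integer $p\ge2$, covering the whole set and every Jordan structure. A convex combination of three numbers shows that one step maps the wedge into a disc, and a bound on two angles shows that the iteration never leaves the principal branch. For $p=1$ the original statement needs a small correction: convergence to $A^{-1}$ holds exactly when the spectrum lies in the interior of the set.

**Key words.** matrix $p$th root, principal $p$th root, inverse Newton iteration, quadratic convergence, convergence region

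**AMS subject classifications.** 65F60, 15A16

## 1. Introduction

Iterations that compute an inverse matrix root by matrix multiplications alone go back at least to R. A. Smith's work of 1968 [10]. The simplest is Newton's method for $X^{-p}=A$,

$$
X_{k+1}=\frac1p\big[(p+1)X_k-X_k^{p+1}A\big],\qquad X_0=c^{-1}I,\quad c>0. \tag{1.1}
$$

A convergence proof has to show that the iterates have a limit, and also that this limit is the desired one among the many inverse $p$th roots of $A$.

In what follows $p$ is a positive integer and $A\in\mathbb C^{n\times n}$ has no eigenvalues in $(-\infty,0]$. We write $A^{1/p}$ for the principal root, the $p$th root whose eigenvalues satisfy $|\arg z|<\pi/p$, and $A^{-1/p}$ for its inverse. Roots of scalars are principal too. The spectral radius is denoted by $\rho$.

Smith [10], Lakić [8] (for diagonalizable $A$), and Bini, Higham, and Meini [1] analyzed the iteration when the residual $I-X_0^pA$ has spectral radius less than 1. Guo and Higham [2, Thm. 2.7] proved quadratic convergence to $A^{-1/p}$ for eigenvalues in the larger set

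$$
E(c,p)=\operatorname{conv}\big\{\{z:|z-c^p|\le c^p\},\,(p+1)c^p\big\}\setminus\{0,\,(p+1)c^p\},
$$

where conv is the convex hull. (Their statement includes $p=1$, where the boundary of the set must be removed; see Section 3.) Their proof quotes four results on iterations:

- a residual recurrence with positive coefficients [1, Prop. 6.1];
- Smith's theorem that one step takes the scalar residual into the open unit disc [10, Thm. 4];
- convergence for real positive eigenvalues, adapted from [1, Prop. 6.2];
- a theorem on iterations applied to Jordan blocks.

They then identify the limit by continuation along circular arcs, using uniform estimates and a complex mean value theorem.

Later work offers alternatives for parts of this argument. Iannazzo [6] gives a general reduction of matrix convergence to scalar convergence for rational iterations. Karp and Lin [7] obtain residual bounds for Padé iterations, and Guo and Lu [3] obtain error bounds for Schröder iterations, in both cases from power series valid in a disc. One could also replace the continuation by the familiar observation that basins of attraction are open and disjoint, while $E(c,p)$ is connected. A proof assembled in this way would still need the residual recurrence, and Smith's theorem for the part of $E(c,p)$ outside the disc.

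Our purpose is to prove the whole theorem directly, assuming none of these results. We work with the factor $u$ by which one step multiplies the iterate. In this variable the apex of the wedge is the origin, and the new residual is a trinomial. Both residual estimates then follow from identities for that trinomial, and a bound on $\arg u$ identifies the root at every step.

Several of the ideas have precedents. Bounding the residual by a polynomial with positive coefficients is the idea of [1], and Lemma 2.1(b) below is Smith's theorem. We know that theorem through its restatement in [2] and have not compared our proof with his. Identity (2.3) is an instance of the classical convex hull property of the Bernstein form of a polynomial. Iannazzo [5] estimated the arguments of the iterates for Newton's method applied to $X^p=A$. The substitution $Y_k=A^{1/p}X_k$ is of the kind that links root iterations with sector function iterations [9], and our passage from eigenvalues to matrices is a standard norm argument.

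Section 2 contains the proof for $p\ge2$, Section 3 settles the case $p=1$, and Section 4 gives conclusions.

## 2. Convergence for $p\ge2$

We start with a single scalar step. Let $E=E(1,p)$, so that $E(c,p)=c^pE$. If $z=x_k^p\lambda$ in the scalar form of (1.1), then $x_{k+1}=x_ku$ and $x_{k+1}^p\lambda=\phi(z)$, where

$$
u=\frac{p+1-z}{p},\qquad \phi(z)=zu^p .
$$

Substituting $z=p+1-pu$, we find that the new residual $1-\phi(z)$ equals

$$
f(u):=1-(p+1)u^p+pu^{p+1}=(1-u)^2q(u),\qquad q(u)=1+2u+\cdots+pu^{p-1}. \tag{2.1}
$$

Taking $z=0$ gives $f(1+1/p)=1$, that is, $q(1+1/p)=p^2$. Since $q$ has positive coefficients and is not constant for $p\geq 2$,

$$
|q(w)|<p^2\qquad\text{whenever } |w|<1+1/p. \tag{2.2}
$$

The following lemma contains all the scalar analysis that we need.

**Lemma 2.1.** *Let $p\ge2$ and $z\in E$. Then*

(a) $|1-\phi(z)|\le|1-z|^2$;

(b) $|1-\phi(z)|<1$, *and in particular* $\phi(z)\in E$;

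(c) $\phi(z)^{1/p}=z^{1/p}u$.

*Proof.* The affine map $z\mapsto u$ sends $p+1$ to $0$, and sends the disc $|z-1|\le1$ onto the disc $B=\{v:|1-v|\le1/p\}$. Hence $u=tv$ with $v\in B$ and $0<t\le1$. As $B$ is compact, we may choose this representation with $|v|$ as small as possible. Put $\beta=\arg v=\arg u$. The formula

$$
|1-v|^2=(|v|-\cos\beta)^2+\sin^2\beta
$$

shows that a point of $B$ with $|v|>1$ stays in $B$ when moved slightly towards the origin. By minimality, therefore, *either $t=1$ or $|v|\le1$*. In both cases $|u|\le|v|<1+1/p$, because the only point of $B$ of modulus at least $1+1/p$ is the image of the excluded point $z=0$.

(a) By (2.1) and (2.2), $|f(u)|\le p^2|1-u|^2=|1-z|^2$.

(b) Since $|1-v|\le 1/p$, (2.1) and (2.2) give $|f(v)|<1$, which settles the case $t=1$. Otherwise $|v|\le1$, and so

$$
|1-v^p|=|1-v|\,|1+v+\cdots+v^{p-1}|\le1 .
$$

Let $a=t^{p+1}$ and $b=(p+1)t^p(1-t)$. Comparing the coefficients of $1$, $v^p$, and $v^{p+1}$ shows that

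$$
f(tv)=a\,f(v)+b\,(1-v^p)+(1-a-b). \tag{2.3}
$$

The numbers $a$ and $b$ are two terms of the binomial expansion of $(t+(1-t))^{p+1}=1$, so $a+b\le1$. Thus $f(u)$ is a convex combination of $f(v)$, $1-v^p$, and $1$. All three lie in the closed unit disc, and the first lies in its interior and has weight $a>0$. Hence $|f(u)|<1$.

(c) We have $\operatorname{Re}v>0$ and $|\sin\beta|\le|1-v|\le1/p$, so $|\beta|\le\frac\pi2|\sin\beta|\le\pi/(2p)$. Also $E$ lies in the open right half-plane, so $|\arg z^{1/p}|<\pi/(2p)$. Therefore $z^{1/p}u$, which is a $p$th root of $\phi(z)$, has argument in $(-\pi/p,\pi/p)$. It is the principal root. $\square$

To pass to matrices we use a standard fact [4, Lem. 5.6.10]: for any square matrix $M$ and any $\epsilon>\rho(M)$ there is a consistent (submultiplicative) matrix norm with $\|M\|<\epsilon$.

**Theorem 2.2** (Guo and Higham). *Let $p\ge2$ and $c>0$, and let every eigenvalue of $A\in\mathbb C^{n\times n}$ belong to $E(c,p)$. Then the iterates (1.1) converge quadratically to $A^{-1/p}$.*

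*Proof.* Each $X_k$ is a polynomial in $A$ and so commutes with $A^{1/p}$. Hence $Y_k=A^{1/p}X_k$ satisfies

$$
Y_{k+1}=g(Y_k),\qquad Y_0=c^{-1}A^{1/p},\qquad g(y)=y\,\frac{p+1-y^p}{p}.
$$

For an eigenvalue $\lambda$ of $A$, let $z_0=\lambda/c^p\in E$ and $z_{k+1}=\phi(z_k)$. By Lemma 2.1(b) every $z_k$ lies in $E$, and by (c), $g(z_k^{1/p})=z_{k+1}^{1/p}$. The eigenvalues of $Y_k$ are therefore the numbers $z_k^{1/p}$. By (a) and (b),

$$
|1-z_k|\le|1-z_1|^{2^{k-1}}\to0,
$$

so $z_k^{1/p}\to1$. Thus $G_k=I-Y_k$ satisfies $\rho(G_k)\to0$.

Since $g(1)=1$ and $g'(1)=0$, there is a polynomial $h$ with $1-g(1-s)=s^2h(s)$, and so

$$
G_{k+1}=G_k^2\,h(G_k). \tag{2.4}
$$

Let $\gamma\ge1$ be an upper bound for the sum of the moduli of the coefficients of $h$. Choose $m$ with $\rho(G_m)<1/(2\gamma)$, and then a consistent norm with $\|G_m\|<1/(2\gamma)$. Induction using (2.4) gives

$$
\|G_{k+1}\|\le\gamma\|G_k\|^2\le\tfrac12\|G_k\|,\qquad k\ge m.
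$$

Hence $G_k\to0$, and $X_k=A^{-1/p}(I-G_k)\to A^{-1/p}$. Finally, multiplying (2.4) by $A^{-1/p}$ gives

$$
A^{-1/p}-X_{k+1}=(A^{-1/p}-X_k)^2\,A^{1/p}h(G_k).
$$

The matrices $h(G_k)$ are bounded, so in any norm there is a constant $C$ such that $\|X_{k+1}-A^{-1/p}\|\le C\|X_k-A^{-1/p}\|^2$ for all $k$. $\square$

## 3. The case $p=1$

The theorem is stated in [2] for all $p\ge1$. However, $E(c,1)$ is the closed disc $|z-c|\le c$ with only the points $0$ and $2c$ removed, and convergence fails on its boundary. For example, $\lambda=1+i$ belongs to $E(1,1)$, yet the iterates are $x_0=1$, $x_1=1-i$, and $x_k=0$ for $k\ge2$. The correct statement is the classical one for the Newton–Schulz iteration.

**Theorem 3.1.** *Let $p=1$ and $c>0$, and let $A$ be nonsingular. The iterates (1.1) converge to $A^{-1}$ if and only if every eigenvalue of $A$ satisfies $|\lambda-c|<c$. The convergence is then quadratic.*

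*Proof.* We have $I-AX_{k+1}=(I-AX_k)^2$, so $I-AX_k=(I-c^{-1}A)^{2^k}$. This tends to zero exactly when $\rho(I-c^{-1}A)<1$. The rate follows from $A^{-1}-X_{k+1}=(A^{-1}-X_k)^2A$. $\square$

Theorems 2.2 and 3.1 together establish [2, Thm. 2.7] in every case in which it is true.

## 4. Conclusions

For $p\ge2$, convergence of the inverse Newton iteration on the whole of $E(c,p)$ follows from one elementary lemma about a single step. The factorization (2.1) handles the disc, the convex combination (2.3) handles the rest of the wedge, and the bound $|\arg u|\le\pi/(2p)$ keeps every step on the principal branch. No continuation argument, separate treatment of real eigenvalues, or analysis of Jordan blocks is required. For $p=1$ the region must be replaced by its interior.
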